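# LIMIT ERRORS OF TRIGONOMETRIC GREEDY APPROXIMATION UNDER A COEFFICIENT MAJORANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G_m(f)$ be the sum of the $m$ largest terms of the Fourier series of a continuous periodic function $f$, and let the moduli of the terms be dominated by a nonincreasing sequence $\{A_n\}$. Konyagin and Temlyakov proved that $G_m(f)\to f$ uniformly for all such $f$ if and only if $W_M:=\sum_{M<n\le e^M}A_n\to0$. We study how badly the method fails without this condition. For every majorant we find the largest possible value of $\limsup\|f-G_m(f)\|_\infty$. For majorants with $A_n=o(1/(n\log\log n))$ we prove that the largest possible value of $\liminf\|f-G_m(f)\|_\infty$ is $\frac12\liminf W_M$. When this number is finite and positive, it is attained by a function whose greedy approximants converge everywhere, but at one point to a wrong value. The upper bounds come from an inequality linking two errors. For real terms of order $o(1/(n\log\log n))$, this inequality characterizes the numerical series that occur as the decreasingly rearranged Fourier series of a continuous function at a point.

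## 1. Introduction

This paper deals with summation of the Fourier series of a complex-valued function $f\in C(\mathbb T)$, $\mathbb T=\mathbb R/2\pi\mathbb Z$, in decreasing order of its terms. Choose distinct integers $k(1),k(2),\dots$, including all $k$ with $\hat f(k)\ne0$, so that the numbers $a_n(f):=|\hat f(k(n))|$ do not increase. The $m$-th greedy approximant is
$$G_m(f)(x):=\sum_{n\le m}\hat f(k(n))e^{ik(n)x}.$$
Our upper bounds hold for any choice of $\{k(n)\}$, and for our extremal functions the choice is unique. We write $\|\cdot\|$ for the uniform norm. A noninteger index stands for its integer part.

A *majorant* is a positive nonincreasing sequence $A=\{A_n\}$. Denote
$$\mathcal C(A):=\{f\in C(\mathbb T): a_n(f)\le A_n\text{ for all }n\},\qquad A(x,y]:=\sum_{x<n\le y}A_n .$$

Continuity alone does not ensure convergence of greedy approximants. They may diverge in $L_p$, $p>2$ (see [T], [KT1]), and almost everywhere (Körner [K]; see [N] for compact abelian groups). Konyagin and Temlyakov [KT1, Theorems 3 and 4] proved that $\|f-G_m(f)\|\to0$ for all $f\in\mathcal C(A)$ if and only if
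$$A(M,e^M]\to0\quad\text{as}\quad M\to\infty. \tag{$\mathcal A_\infty$}$$
The later papers [KT2], [Ko1], [Ko2] treat Cauchy-type criteria and the spaces $L_p$.

The counterexample in [KT1] has an error bounded away from zero along a sparse sequence of indices. It does not tell how large the error can be. Nor does it tell whether $(\mathcal A_\infty)$ can be dropped if one passes to a subsequence or to means of the $G_m(f)$. For the natural order of the terms, Fejér's theorem always recovers $f$. Also, by a theorem of Révész [R], some order always has a uniformly convergent subsequence of partial sums. Our goal is to study these questions for the greedy order, with exact constants.

All our upper bounds follow from one inequality, which is proved in Section 2.

**Theorem 1.** *Let $f\in C(\mathbb T)$ and $\gamma>0$. There is a sequence $\varepsilon_M\to0$ such that for all $M\in\mathbb N$ and $N\ge\max(M,e^{\gamma M})$*
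$$\|f-G_M(f)\|+\|f-G_N(f)\|\le\sum_{M<n\le N}a_n(f)+\varepsilon_M. \tag{1.1}$$

The triangle inequality gives such a bound for the difference of the two errors. Theorem 1 gives it for their sum.

In Section 3 we show that, for small real coefficients, there is no other restriction on the behavior of greedy approximants at a point. For a sequence $\{c_n\}$ put $S_m:=\sum_{n\le m}c_n$.

**Theorem 2.** *Let $s$ and $c_n\ne0$ be real numbers such that $|c_n|$ does not increase and $c_n=o(1/(n\log\log n))$. The following are equivalent.*

*a) There are distinct integers $k_n$ such that $\sum c_ne^{ik_nx}$ is the Fourier series of a continuous function $f$ with $f(0)=s$.*

*b) As $M\to\infty$,*
$$|s-S_M|+|s-S_{e^M}|\le\sum_{M<n\le e^M}|c_n|+o(1). \tag{1.2}$$

It is classical that positive Fourier coefficients of a continuous function are summable. Theorem 2 says exactly how many negative coefficients are needed to balance a nonsummable positive part. Its decay assumption cannot be replaced by $c_n=O(1/n)$ (see Proposition 3.2).

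In Section 4 we use the same construction to make the error large for *all* large $m$.

**Theorem 3.** *Let a majorant satisfy $A_n=o(1/(n\log\log n))$, and let $w:=\liminf_{M\to\infty}A(M,e^M]\in[0,\infty]$. Then*
$$\max_{f\in\mathcal C(A)}\ \liminf_{m\to\infty}\|f-G_m(f)\|=\frac w2. \tag{1.3}$$
*For every $\lambda\in\mathbb C$ with $|\lambda|\le w/2$ there is $f\in\mathcal C(A)$, with uniformly convergent Fourier series, such that*
$$G_m(f)(x)\to f(x)\quad(x\ne0),\qquad G_m(f)(0)\to f(0)+\lambda. \tag{1.4}$$
*If $w=\infty$, the last relation can be replaced by $G_m(f)(0)\to+\infty$.*

Theorems 1 and 3 give a dichotomy for these majorants. If $w=0$, one fixed subsequence of greedy approximants converges uniformly for every $f\in\mathcal C(A)$. If $w>0$, there is $f\in\mathcal C(A)$ for which no subsequence and no regular summation method recovers $f(0)$. A wrong limit can also occur on a set of Hausdorff dimension one (Proposition 4.1). For an arbitrary majorant we obtain upper and lower bounds for the supremum of the lower limits (Theorem 4.1), but not its exact value.

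For the upper limit no assumption on the majorant is needed. The following theorem is proved in Section 5.

**Theorem 4.** *For every majorant $A$,*
$$\max_{f\in\mathcal C(A)}\ \limsup_{m\to\infty}\|f-G_m(f)\|=\Omega(A)\in[0,\infty], \tag{1.5}$$
*where*
$$\Omega(A):=\inf_{\gamma>0}\ \limsup_{m\to\infty}\ \min_{1\le M\le m}A\big(M,\max(m,e^{\gamma M})\big].$$

The criterion of [KT1] is the case $\Omega(A)=0$ (see Remark 5.1). As an illustration, take
$$A_n=\frac1{n\cdot\log n\cdot\log\log n\cdots}, \tag{1.6}$$
where the product contains those iterated logarithms that exceed 1. On this class the largest upper limit of the error is exactly $1$, and the largest lower limit is exactly $1/2$.

Two of our tools come from earlier work. Lemma 2.1 is a form of the invariant uniform approximation property of Bożejko and Pełczyński [BP]; for exponential bounds in that property see Bourgain [B]. The idea of placing a positive and a negative block of coefficients at random frequencies is from [KT1, Lemma 4.2]. Here the blocks are interlaced in the greedy order, which is what gives exact constants and control of every $G_m(f)$.

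## 2. An inequality for two errors. Proof of Theorem 1

We need kernels with few frequencies whose Fourier coefficients lie in $[0,1]$. The $L_1$-norm and the convolution are taken with respect to the normalized Lebesgue measure.

**Lemma 2.1.** *Let $\Lambda\subset\mathbb Z$, $|\Lambda|=m\ge1$. There is a trigonometric polynomial $\nu$ with at most $16^m$ terms such that*
$$0\le\hat\nu\le1,\qquad \hat\nu=1\ \text{ on }\Lambda, \tag{2.1}$$
*and $\|\nu\|_1\le2$.*

*Proof.* Let $B_j$ be the set of sums of $j$ elements of $\Lambda$, with repetitions allowed, and let $B_0=\{0\}$. The numbers $|B_j|$ do not decrease, and $|B_m|\le\binom{2m-1}{m}\le4^m$. Hence $|B_{j+1}|\le4|B_j|$ for some $j<m$. Put
$$\nu(x):=\frac1{|B_j|}\sum_{k\in B_{j+1}}e^{ikx}\sum_{l\in B_j}e^{-ilx}.$$
This polynomial has at most $16^m$ terms. The number $\hat\nu(k)$ is the proportion of $l\in B_j$ with $k+l\in B_{j+1}$, which gives (2.1). By the Cauchy–Schwarz inequality, $\|\nu\|_1\le(|B_{j+1}|/|B_j|)^{1/2}\le2$.

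**Lemma 2.2.** *Let $\Lambda$ be as above and $r\in\mathbb N$. There is a trigonometric polynomial $\nu$ with at most $16r\cdot16^{m/r}$ terms that satisfies (2.1) and $\|\nu\|_1\le3^r-1$.*

*Proof.* Split $\Lambda$ into at most $r$ nonempty sets of cardinality at most $m/r+1$. Let $\nu_i$ be their kernels from Lemma 2.1, and define $\nu$ by
$$\hat\nu:=1-\prod_i(1-\hat\nu_i).$$
Then (2.1) holds, and $\hat\nu$ vanishes wherever all the $\hat\nu_i$ vanish. Expanding the product into convolutions gives $\|\nu\|_1\le\prod_i(1+\|\nu_i\|_1)-1\le3^r-1$.

*Proof of Theorem 1.* Fix an integer $r\ge12/\gamma$. Let $\nu_M$ be the kernel of Lemma 2.2 for $\Lambda=\{k(1),\dots,k(M)\}$. It has at most $16re^{\gamma M/4}$ terms.

If $g$ is a Fejér mean of $f$, then $\nu_M*g=g$ for all large $M$, and for such $M$ we have $\|f-\nu_M*f\|\le3^r\|f-g\|$. Therefore
$$\|f-\nu_M*f\|\to0\quad(M\to\infty). \tag{2.2}$$

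Denote $t_n(x):=\hat f(k(n))e^{ik(n)x}$ and $\psi_n:=\hat\nu_M(k(n))\in[0,1]$. Put $R:=\sum_{n>N}\psi_nt_n$. By Bessel's inequality $a_n(f)\le\|f\|n^{-1/2}$, so
$$\|R\|\le16re^{\gamma M/4}\|f\|N^{-1/2}\le16r\|f\|e^{-\gamma M/4}.$$
Since $\psi_n=1$ for $n\le M$, we have
$$\nu_M*f-G_M(f)=\sum_{M<n\le N}\psi_nt_n+R,$$
$$\nu_M*f-G_N(f)=-\sum_{M<n\le N}(1-\psi_n)t_n+R.$$
The weights $\psi_n$ and $1-\psi_n$ are nonnegative and add up to 1. Taking norms and adding, we get (1.1) with
$$\varepsilon_M:=2\|f-\nu_M*f\|+32r\|f\|e^{-\gamma M/4}.$$
By (2.2), $\varepsilon_M\to0$. Theorem 1 is proved.

**Corollary 2.1.** *Under the assumptions of Theorem 1, for $M\le m\le N$,*
$$\|f-G_m(f)\|\le\sum_{M<n\le N}a_n(f)+\varepsilon_M .$$

*Proof.* Compare $G_m(f)$ with $G_M(f)$ and with $G_N(f)$. This gives
$$2\|f-G_m(f)\|\le\|f-G_M(f)\|+\|f-G_N(f)\|+\sum_{M<n\le N}a_n(f),$$
and it remains to apply (1.1).

## 3. Functions with prescribed coefficients. Proof of Theorem 2

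We start with an estimate of Salem–Zygmund type. For integers $L\ge1$ and $l$ denote
$$K_{L,l}(x):=\frac1L\sum_{L<k\le\min(l,2L)}e^{ikx},\qquad K_L:=K_{L,2L}.$$
Clearly, $\|K_{L,l}\|\le1$.

**Lemma 3.1.** *Let $I\subset\mathbb N$ be finite, let $c_n$, $n\in I$, be real, and let $V^2:=\sum_{n\in I}c_n^2$. For every integer $L\ge\max(2,|I|^2)$ there are distinct integers $k_n\in(L,2L]$, $n\in I$, such that for all $m$ and $l$*
$$\Big\|\sum_{n\in I,\ n\le m,\ k_n\le l}c_ne^{ik_nx}-K_{L,l}(x)\sum_{n\in I,\ n\le m}c_n\Big\|\le16V\sqrt{\log L}. \tag{3.1}$$

*Proof.* We may assume $V>0$. Choose the $k_n$ independently and uniformly among the integers of $(L,2L]$. The probability that two of them coincide is at most $|I|^2/(2L)\le1/2$.

Let $Z_{m,l}(x)$ be the function under the norm in (3.1). For fixed $m,l,x$ it is a sum of independent random variables, bounded in modulus by $|c_n|$, minus the expectation of that sum. Hoeffding's inequality [H], applied to the real and imaginary parts, gives
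$$\mathbb P\big(|Z_{m,l}(x)|>t\big)\le4\exp\big(-t^2/(4V^2)\big).$$
Take $t=8V\sqrt{\log L}$, and let $x$ run over $16L$ equally spaced points. At most $L^2$ pairs $(m,l)$ need to be considered. So the probability that some value exceeds $t$ in modulus is at most $64L^{-13}<1/2$.

Thus there is a choice of distinct $k_n$ for which $|Z_{m,l}|\le t$ on the grid for all $m,l$. The degree of $Z_{m,l}$ is at most $2L$, so Bernstein's inequality gives $\|Z_{m,l}\|\le t+\frac\pi8\|Z_{m,l}\|$. This implies (3.1).

Next we rewrite inequalities of the form (1.2). For a real sequence $\{c_n\}$ put
$$P(x):=\sum_{n\le x}\max(c_n,0),\qquad Q(x):=\sum_{n\le x}\max(-c_n,0).$$
Let $M\le N$, $\mu:=\sum_{M<n\le N}|c_n|$ and $\eta\ge0$. For real $s$, the inequality
$$|s-S_M|+|s-S_N|\le\mu+2\eta \tag{3.2}$$
is equivalent to
$$P(M)-Q(N)-\eta\le s\le P(N)-Q(M)+\eta. \tag{3.3}$$
Indeed, the left side of (3.2) is the larger of $|2s-S_M-S_N|$ and $|S_N-S_M|$, and the second number is at most $\mu$. It remains to note that
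$$S_M+S_N-\mu=2(P(M)-Q(N)),\qquad S_M+S_N+\mu=2(P(N)-Q(M)).$$

The following proposition is our main construction. From now on
$$H(M):=\exp(M/\log^5M),$$
and $M$ is so large that $H$ increases and $H(M)\ge2M$.

**Proposition 3.1.** *Let $s$ and $c_n\neq0$ be real, let $c_n=O(n^{-1}\log n)$, and suppose that*
$$|s-S_M|+|s-S_{H(M)}|\le\sum_{M<n\le H(M)}|c_n|+o(1). \tag{3.4}$$
*Then there are distinct positive integers $k_n$ and $f\in C(\mathbb T)$ with the following properties:*

*1) $\hat f(k_n)=c_n$, all other Fourier coefficients vanish, and $f(0)=s$;*

*2) the Fourier series of $f$, in its natural order, converges uniformly;*

*3) $\sum_{n\le m}c_ne^{ik_nx}\to f(x)$ uniformly outside each neighborhood of $0$.*

*Proof.* We first regroup the series $\sum c_n$ so that its sum becomes $s$, as in Riemann's rearrangement theorem.

Let $M_j:=2^j$ for $j\ge j_0$, with $j_0$ large. By (3.4) and (3.3) there is a nonincreasing positive sequence $\eta_j\to0$ such that
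$$P(M_j)-Q(H(M_j))\le s+\eta_j,\qquad P(H(M_j))-Q(M_j)\ge s-\eta_j .$$
Define the integers
$$q_j:=\min\{q\ge M_j:\ P(M_j)-Q(q)\le s+\eta_j\},$$
$$p_j:=\min\{p\ge M_j:\ P(p)-Q(M_j)\ge s-\eta_j\}.$$
Both lie in $[M_j,H(M_j)]$. The defining conditions become stronger as $j$ grows, so $p_j$ and $q_j$ do not decrease.

Put $s_j:=P(p_j)-Q(q_j)$. If $S_{M_j}>s+\eta_j$, then $p_j=M_j$ and $q_j>M_j$, and the minimality of $q_j$ gives
$$s+\eta_j-|c_{q_j}|<s_j\le s+\eta_j. \tag{3.5}$$
If $S_{M_j}<s-\eta_j$, then similarly $s-\eta_j\le s_j<s-\eta_j+|c_{p_j}|$. In the remaining case $p_j=q_j=M_j$ and $|s_j-s|\le\eta_j$. Thus $s_j\to s$.

The sets
$$E_j:=\{n\le p_j:c_n>0\}\cup\{n\le q_j:c_n<0\}$$
increase with $j$. The set $E_j$ contains every $n\le M_j$ and no $n>H(M_j)$. Hence $I_{j_0}:=E_{j_0}$ and $I_j:=E_j\setminus E_{j-1}$, $j>j_0$, form a partition of $\mathbb N$, with some parts possibly empty. Since $\sum_{n\in E_j}c_n=s_j$, we have
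$$\sum_{j\ge j_0}\sigma_j=s,\qquad\text{where }\ \sigma_j:=\sum_{n\in I_j}c_n. \tag{3.6}$$

We now choose the frequencies. Apply Lemma 3.1 to $I_j$ with $L_j:=2^j\lceil H(M_j)\rceil^2$. Since $L_{j+1}\ge2L_j$, all the resulting $k_n$ are distinct. For $j>j_0$ we have
$$\sum_{n\in I_j}c_n^2\le\sum_{n>2^{j-1}}c_n^2=O(j^22^{-j}),\qquad\log L_j=O(2^jj^{-5}).$$
So the right side of (3.1), which we denote by $\delta_j$, is $O(j^{-3/2})$. In particular, $\sum\delta_j<\infty$. Put
$$T_{j,m}(x):=\sum_{n\in I_j,\ n\le m}c_ne^{ik_nx},\qquad T_j(x):=\sum_{n\in I_j}c_ne^{ik_nx}.$$
By (3.1),
$$\|T_j-\sigma_jK_{L_j}\|\le\delta_j. \tag{3.7}$$

Let us prove that $\sum_j\sigma_jK_{L_j}$ converges uniformly. For $0<|x|\le\pi$ we have
$$|K_L(x)-1|\le2L|x|,\qquad|K_L(x)|\le\frac\pi{L|x|}. \tag{3.8}$$
Let $\chi_j(x)$ equal 1 if $L_j|x|\le1$, and 0 otherwise. From (3.8) and $L_{j+1}\ge2L_j$ we get
$$\sum_j|K_{L_j}(x)-\chi_j(x)|\le4+2\pi,\qquad |x|\le\pi.$$
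For fixed $x$, the indices with $\chi_j(x)=1$ form an initial segment. Consequently,
$$\Big\|\sum_{j=a}^b\sigma_jK_{L_j}\Big\|\le(5+2\pi)\sup_{a\le a'\le b'}\Big|\sum_{j=a'}^{b'}\sigma_j\Big|,$$
and by (3.6) the right side tends to zero as $a\to\infty$.

In view of (3.7), the series $f:=\sum_jT_j$ converges uniformly. Since $T_j(0)=\sigma_j$, property 1) holds.

If $L_j<l\le L_{j+1}$, then by (3.1) the $l$-th Fourier sum of $f$ differs from $\sum_{i<j}T_i$ by at most $|\sigma_j|+\delta_j$. This gives 2).

Finally, let $0<x_0\le|x|\le\pi$. By (3.1), (3.8) and $|I_j|\le L_j^{1/2}$, for every $m$
$$|T_{j,m}(x)|\le\delta_j+\pi x_0^{-1}L_j^{-1/2}\sup_n|c_n|.$$
The right side is summable in $j$, and for each $j$ we have $T_{j,m}=T_j$ when $m$ is large. Hence $\sum_jT_{j,m}\to f$ uniformly for these $x$, which is 3).

*Proof of Theorem 2.* Under a) we may take $k(n)=k_n$, and then $G_m(f)(0)=S_m$. So b) follows from Theorem 1.

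Assume b), and put $M':=[M/\log^5M]$. Then $e^{M'}\le H(M)$, and
$$\sum_{M'<n\le M}|c_n|=o\Big(\frac{\log(M/M')}{\log\log M'}\Big)=o(1). \tag{3.9}$$
Using (1.2) at $M'$, in the form (3.3), we obtain
$$P(M)-Q(H(M))\le P(M')-Q(e^{M'})+o(1)\le s+o(1).$$
In the same way, $P(H(M))-Q(M)\ge s-o(1)$. These two inequalities give (3.4), and Proposition 3.1 yields a). Theorem 2 is proved.

For coefficients of order $1/n$, it matters that $\gamma$ in Theorem 1 is arbitrary.

**Proposition 3.2.** *Let $\kappa>0$. The numbers $1/n$ and $-\kappa/(n\log n)$, $n\ge2$, taken together, are the nonzero Fourier coefficients of some continuous function if and only if $\kappa>1$.*

*Proof.* List these numbers as $\{c_n\}$ in order of nonincreasing modulus. Then $c_n=O(1/n)$. The number of negative terms among the first $N$ is of order $N/\log N$. Hence
$$P(N)=\log N+O(1),\qquad Q(N)=\kappa\log\log N+O(1).$$
If $\kappa>1$, then $P(M)-Q(H(M))\to-\infty$ and $P(H(M))-Q(M)\to+\infty$. So Proposition 3.1 applies with any real $s$.

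Conversely, suppose that $f$ exists. Then $f(0)$ is real, and Theorem 1 and (3.3) give, for every $\gamma>0$ and all large $M$,
$$\log M-\kappa\log(\gamma M)\le f(0)+C,$$
with $C$ independent of $\gamma$ and $M$. For $\kappa<1$ this fails as $M\to\infty$. For $\kappa=1$ it fails when $\gamma$ is small. The proposition is proved.

For $\kappa=1$ we have $P(M)-Q(e^M)=O(1)$ and $P(e^M)-Q(M)\to\infty$, so (1.2) holds for all large $s$. Thus Theorem 2 becomes false under the weaker assumption $c_n=O(1/n)$.

## 4. The lower limit of the error. Proof of Theorem 3

We prove a more general statement. For an arbitrary majorant denote
$$w_-:=\liminf_{M\to\infty}A\big(M,\exp(M/\log^6M)\big],\qquad w_+:=\inf_{\gamma>0}\liminf_{M\to\infty}A(M,e^{\gamma M}].$$

**Theorem 4.1.** *Let $A$ be any majorant.*

*a) Every $f\in\mathcal C(A)$ satisfies $\liminf_m\|f-G_m(f)\|\le w_+/2$.*

*b) For every $\lambda\in\mathbb C$ with $|\lambda|\le w_-/2$ there is $f\in\mathcal C(A)$, with uniformly convergent Fourier series, that satisfies (1.4).*

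*c) If $w_-=\infty$, the same holds with $G_m(f)(0)\to+\infty$ in place of the second relation in (1.4).*

*Proof.* In (1.1) with $N=e^{\gamma M}$, one of the two errors is at most half of the right side. This proves a).

For b) and c) we first reduce the majorant. Let $b_n:=\log(n+2)/(n+2)$ and $B_n:=\min(A_n,b_n)$. We claim that
$$\liminf_{M\to\infty}B(M,H(M)]\ge w_-. \tag{4.1}$$
Suppose that $A_n>b_n$ for some $n\in(2M,H(M)]$. Then $B_k\ge b_n$ for $k\le n$, and so
$$B(M,H(M)]\ge nb_n/2\ge\tfrac14\log M.$$
If there is no such $n$, then $B=A$ on $(2M,H(M)]$, and $H(M)\ge\exp(2M/\log^6(2M))$ for large $M$. The two cases together give (4.1).

The positive sequence $B_n$ tends to zero, so it takes each value finitely many times. Lowering equal terms by small amounts with a finite total, we make it strictly decreasing and keep (4.1). We use the same notation for the new sequence.

Suppose now that $c_n=\pm B_n$ and $s$ satisfy (3.4). Then the function $f$ of Proposition 3.1 belongs to $\mathcal C(A)$, and its greedy approximants are exactly the sums $\sum_{n\le m}c_ne^{ik_nx}$. They converge to $f(x)$ for $x\ne0$, and
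$$G_m(f)(0)-f(0)=S_m-s.$$
It remains to choose the signs and $s$.

For b), take $c_n:=(-1)^nB_n$. Then $S_m$ has a limit $S$, and we put $s:=S-|\lambda|$. The left side of (3.4) tends to $2|\lambda|\le w_-$, so (3.4) follows from (4.1). We get (1.4) with $|\lambda|$ in place of $\lambda$, and we multiply $f$ by a suitable unimodular constant.

For c), note that $B(M,H(M)]\to\infty$ by (4.1). Take a nondecreasing positive sequence $\mu_n$ that tends to infinity so slowly that
$$2\mu_{H(M)}+2B_1\le B(M,H(M)]\quad\text{for large }M. \tag{4.2}$$
Starting from $S_0=0$, put $c_n:=B_n$ if $S_{n-1}<\mu_n$, and $c_n:=-B_n$ otherwise. By induction, $S_n\le\mu_n+B_1$.

We check that $S_n\to+\infty$. If only finitely many terms are negative, this follows from $\sum B_n=\infty$. Otherwise it follows from $S_n\ge\mu_l-B_1$, where $l$ is the last index not exceeding $n$ with $c_l<0$. Now (4.2) implies (3.4) with $s=0$. This completes the proof.

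*Proof of Theorem 3.* We always have $w_-\le w_+\le w$. Put $M':=[M/\log^6M]$. As in (3.9), the assumption on $A$ gives $A(M',M]=o(1)$. Hence
$$A\big(M,\exp(M/\log^6M)\big]\ge A(M',e^{M'}]-o(1).$$
So $w_-=w_+=w$, and all assertions follow from Theorem 4.1.

Since $G_m(f)\to f$ in $L_2$, a wrong limit can occur only on a set of measure zero. This set can still be large.

**Proposition 4.1.** *Let $A$ be a majorant, $\lambda\in\mathbb C$ and $0<|\lambda|\le w_-/2$. There are $g\in\mathcal C(A)$ and a set $X$, of Hausdorff dimension one in every interval, such that $G_m(g)(x)\to g(x)+\lambda$ for $x\in X$. If $w_-=\infty$, one can instead have $\operatorname{Re}G_m(g)(x)\to+\infty$ for $x\in X$.*

*Proof.* We may assume $\lambda>0$. Take $f=\sum T_j$ from the proof of Theorem 4.1 b) or c). In both cases $S_{M_j}>s+\eta_j$ for large $j$, so (3.5) gives $s_j=s+\eta_j+O(j2^{-j})$. As $\eta_j$ is monotone and $\sigma_j=s_j-s_{j-1}$, we get $\sum|\sigma_j|<\infty$. By (3.7), $\sum\|T_j\|<\infty$.

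Choose $d_j\in\mathbb N$ so that
$$|T_{j,m}(y)-T_{j,m}(0)|\le2^{-j}\quad\text{for all }m\text{ and }|y|\le2\pi2^{-d_j}.$$
Choose positive integers $l_j$ increasing so fast that $Y:=\mathbb N\cap\bigcup_j(l_j,l_j+d_j]$ has density zero. Put
$$g(x):=\sum_jT_j(2^{l_j}x).$$
The summands have disjoint spectra, so $g$ is continuous and has the same nonzero coefficients as $f$.

Let $X$ consist of the points $2\pi t$, where $t\in[0,1]$ has a binary expansion with only finitely many nonzero digits at positions in $Y$. For $x\in X$ consider
$$\big(G_m(g)-g\big)(x)-\big(G_m(f)-f\big)(0)=\sum_j\Big((T_{j,m}-T_j)(2^{l_j}x)-(T_{j,m}-T_j)(0)\Big).$$
For large $j$ the $j$-th term is at most $2^{1-j}$ in modulus, uniformly in $m$, and each term vanishes for large $m$. So the sum tends to zero, which gives the required limits.

To find the dimension, fix any finite number of initial digits. Set the later digits in $Y$ equal to zero, and choose the others independently with equal probabilities. The resulting measure gives mass at most $2^{-n+o(n)}$ to each dyadic interval of length $2^{-n}$. By the mass distribution principle (see [F, Ch. 4]), $X$ has dimension one in every interval.

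**Remark 4.1.** *Theorem 3 becomes false under the weaker assumption $A_n=O(1/n)$.*

Indeed, take $N_0=0$, $N_1=100$ and $N_{j+1}=[e^{N_j/4}]$ for $j\ge1$. Put $A_n:=1/N_{j+1}$ for $N_j<n\le N_{j+1}$. If $j\ge1$ and $N_j/2\le M<N_{j+1}/2$, then $(M,e^M]$ contains $(N_{j+1}/2,N_{j+1}]$. So $w\ge1/2$. On the other hand, $A(N_j,e^{N_j/8}]\to0$, and by Theorem 1 we have $G_{N_j}(f)\to f$ uniformly for every $f\in\mathcal C(A)$.

## 5. The upper limit of the error. Proof of Theorem 4

The lower bound rests on the following lemma. Compared with [KT1, Lemma 4.2], the positive and negative blocks are cut into pieces, and the earliest positive pieces are paired with the earliest negative ones.

**Lemma 5.1.** *Let $0<\lambda<\Omega(A)$, $\varepsilon>0$ and $n_0\in\mathbb N$. There is a polynomial $U=\sum_{n\in J}c_ne^{ik_nx}$, with distinct $k_n$, real $c_n\ne0$ and $\min J>n_0$, such that $|c_n|$ strictly decreases on $J$,*
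$$|c_n|\le\min(A_n,\varepsilon),\qquad\|U\|<\varepsilon,$$
*and $\sum_{n\in J,\ n\le m}c_n>\lambda-\varepsilon$ for some $m$.*

*Proof.* We first find a majorant $B\le A$ and a constant $b$ such that
$$B_n\le b/n,\qquad\Omega(B)>\lambda.$$
If $nA_n$ is bounded, take $B=A$. Otherwise put $b:=8\lambda$ and $B_n:=\min(A_n,b/n)$. Then for infinitely many $n$ we have $B_k\ge b/n$ for all $k\le n$. Fix $\gamma>0$, take such an $n$ large, and let $m=[n/2]$. For $M\le m$, the interval $(M,\max(m,e^{\gamma M})]$ contains $(n/4,m]$ if $M\le n/4$, and contains $(m,n]$ otherwise. Hence $\Omega(B)\ge b/4>\lambda$.

Choose an integer $r\ge3$ with $2\lambda/r<\varepsilon$, and put $\delta:=\lambda/r$. Then choose $\gamma>0$ with
$$16br\sqrt{3\gamma}<\varepsilon/2. \tag{5.1}$$
There are arbitrarily large $m$ such that
$$B\big(M,\max(m,e^{\gamma M})\big]>r\delta\quad\text{for all }1\le M\le m. \tag{5.2}$$
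Below, $o(1)$ refers to $m\to\infty$ through these values.

For $0\le i\le r$ define the integers
$$u_i:=\max\{u\le m:B(u,m]\ge i\delta\},\qquad v_i:=\min\{v\ge m:B(m,v]\ge i\delta\}.$$
They exist by (5.2), applied with $M=[\gamma^{-1}\log m]$ and with $M=m$. Moreover, $u_i\ge[\gamma^{-1}\log m]\to\infty$. Since $B_n\to0$, it follows that
$$B(u_i,m]=i\delta+o(1),\qquad B(m,v_i]=i\delta+o(1). \tag{5.3}$$

Let $1\le i\le r-2$. From (5.2) with $M=u_i$ and from (5.3) we get, for large $m$,
$$B\big(m,\max(m,e^{\gamma u_i})\big]>(r-i-1)\delta>0.$$
Hence $m<v_{r-i-1}\le e^{\gamma u_i}$. Thus the sets of integers
$$J_i:=(u_i,u_{i-1}]\cup(v_{r-i-2},v_{r-i-1}]$$
are pairwise disjoint, and $J_i\subset(u_i,e^{\gamma u_i}]$.

On $J:=\bigcup_iJ_i$ put $c_n:=B_n$ for $n\le m$ and $c_n:=-B_n$ for $n>m$. Then
$$\sum_{n\in J_i}c_n=o(1),\qquad\sum_{n\in J_i}c_n^2\le b^2/u_i.$$
Apply Lemma 3.1 to $J_i$ with $L=\lceil e^{2\gamma u_i}\rceil$. For large $m$ we have $\log L\le3\gamma u_i$. We obtain a polynomial with coefficients $c_n$, $n\in J_i$, whose norm is at most $16b\sqrt{3\gamma}+o(1)$.

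Multiply these $r-2$ polynomials by exponentials so that their spectra become disjoint, and let $U$ be the sum. For large $m$ we have $\|U\|<\varepsilon$ by (5.1), and also $\min J>n_0$ and $|c_n|\le\varepsilon$. Furthermore,
$$\sum_{n\in J,\ n\le m}c_n=B(u_{r-2},m]\ge(r-2)\delta>\lambda-\varepsilon.$$
A sufficiently small reduction of the moduli makes them strictly decreasing and preserves these inequalities. The lemma is proved.

*Proof of Theorem 4.* We begin with the upper bound. Fix $\gamma>0$, and let $M(m)$ be the largest $M$ at which the minimum in the definition of $\Omega(A)$ is attained. For $M\le\gamma^{-1}\log m$ the minimized quantity is $A(M,m]$, which does not increase with $M$. So $M(m)\to\infty$. Corollary 2.1 gives, for $f\in\mathcal C(A)$,
$$\|f-G_m(f)\|\le\min_{1\le M\le m}A\big(M,\max(m,e^{\gamma M})\big]+o(1).$$
Since $\gamma$ is arbitrary, $\limsup_m\|f-G_m(f)\|\le\Omega(A)$.

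For the lower bound we may assume $\Omega(A)>0$. Take positive $\lambda_j<\Omega(A)$ with $\lambda_j\to\Omega(A)$, and construct polynomials $U_j$ successively by Lemma 5.1. At step $j$, let $n_0$ exceed all indices used before, and let $\varepsilon=\varepsilon_j\le2^{-j}$ be smaller than the moduli of all coefficients used before. After multiplication by exponentials, the $U_j$ have disjoint spectra.

The function $f:=\sum_jU_j$ is continuous. Its nonzero coefficients, in order of decreasing modulus, are the chosen $c_n$ in order of increasing $n$. The $l$-th of them has index $n\ge l$, so $a_l(f)\le A_n\le A_l$. Thus $f\in\mathcal C(A)$.

For each $j$, one of the greedy approximants of $f$ consists of $U_1+\dots+U_{j-1}$ and the initial part of $U_j$ specified in Lemma 5.1. Its error at $x=0$ is at least
$$\lambda_j-\varepsilon_j-\sum_{i\ge j}\varepsilon_i,$$
which tends to $\Omega(A)$. Theorem 4 is proved.

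**Remark 5.1.** *Let $W:=\limsup_MA(M,e^M]$. Then $W/4\le\Omega(A)\le W$. If $A_n=o(1/n)$ and $A(M,e^M]\to W$, then $\Omega(A)=W$.*

*Proof.* The choice $M=m$, $\gamma=1$ gives $\Omega(A)\le W$. For the lower bound we may assume $W>0$. We may also assume $A_n\to0$, since otherwise $\Omega(A)=\infty$. As in [KT1], put $F(x):=e^{\sqrt x}$. Then $F(F(x))\ge e^x$ for large $x$, so $\limsup_xA(x,F(x)]\ge W/2$. Let $m$ divide the sum $A(x,F(x)]$ into two halves, up to $o(1)$. For fixed $\gamma$ and large $x$, the interval $(M,\max(m,e^{\gamma M})]$ contains $(x,m]$ if $M\le x$, and contains $(m,F(x)]$ if $x<M\le m$. This gives $\Omega(A)\ge W/4$.

For the last assertion let $\gamma\le1$ and $M':=[\gamma M]$. Then $A(M',M]=o(1)$, so $A(M,e^{\gamma M}]\ge A(M',e^{M'}]-o(1)$. It remains to recall that $M(m)\to\infty$.

We conclude with the example (1.6). There $A_n=1/\Pi(n)$, where $\Pi(x)=1$ for $0\le x\le1$ and $\Pi(x)=x\,\Pi(\log x)$ for $x>1$. The integral $\int_x^{e^x}dt/\Pi(t)$ has zero derivative and equals 1 at $x=0$. Hence $A(M,e^M]\to1$. Also, $A_n\le1/(n\log n)$ for $n\ge3$. By Theorems 3 and 4 and Remark 5.1, the maxima in (1.3) and (1.5) are $1/2$ and $1$.
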